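# A Newton step for degenerate SC¹ functions from logarithmically many Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a function on $\mathbb R^n$ with an $L$-Lipschitz, semismooth gradient and quadratic growth of modulus $\mu$ at an isolated minimizer, and let $\kappa=L/\mu$. Given $\mu$ and $L$, a randomized Newton method using $O(\kappa\ln n)$ Hessians per iteration converges locally R-superlinearly with probability one. Neither convexity nor nonsingular generalized Hessians are required. Nonisolated minimizers are covered when semismoothness is uniform along them. If $f$ is homogeneous of degree two about its minimizer, one iteration finds that point exactly with high probability. For this exact task, and $\kappa$ above an absolute constant, deterministic methods need $n-1$ evaluations, and randomized methods need order $\kappa\ln n$ when $n\ge\kappa^2$. We apply the method to the Fischer–Burmeister merit function under a local error bound.

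*Keywords:* SC¹ function; Semismooth Newton method; Error bound; Oracle complexity; Second-order cone

## 1. Introduction

Complementarity problems are often solved by minimizing a merit function. Let $\mathcal K\subset\mathbb R^n$, $n\ge2$, be a product of second-order cones. The second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
Its solutions are the zeros of the Fischer–Burmeister (FB) merit function
$$f(\zeta):=\psi_{\rm FB}(F(\zeta),G(\zeta)),\qquad \psi_{\rm FB}(x,y):=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2, \tag{2}$$
where squares and roots refer to the Jordan product of $\mathcal K$. Chen and Tseng [8] proved that $\psi_{\rm FB}$ is continuously differentiable. The main theorem of Chen, Sun and Sun [7] states that its gradient is globally Lipschitz and semismooth, so that $\psi_{\rm FB}$ is an $SC^1$ function. Their aim was to justify fast methods for minimizing (2).

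The $SC^1$ property supplies only part of what the convergence theorem of Qi and Sun [19] requires. All generalized Hessians at the solution must also be nonsingular. For a $C^2$ function this follows from quadratic growth at an isolated minimizer, but for an $SC^1$ function it does not. For example, if $a_1,a_2,a_3$ are unit vectors in the plane at angles of $120^\circ$, then
$$\tfrac12\sum_i\max\{0,\langle a_i,x\rangle\}^2\ge\tfrac18\|x\|^2,$$
yet the left side has a Hessian of rank one on three open cones. For (2), quadratic growth is just a local error bound. It is thus natural to ask how much of the speed of Newton's method survives under this condition alone.

With a Lipschitz Hessian, regularized Newton methods converge quadratically under an error bound [16,20]. In the nonsmooth case, most results impose further regularity [2,11], keep the nonsmooth term in the subproblem [15], or exploit polyhedral structure [10]. The closest work is that of Charisopoulos and Davis [6]. They obtain superlinear convergence for sharp semismooth functions with known minimum value by collecting up to $n$ linearizations per step. At an isolated minimizer their method applies to $(f-\min f)^{1/2}$. We know of no earlier method in this generality whose number of evaluations per step is sublinear in $n$.

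In this paper we reduce that number to $O(\kappa\ln n)$, where $\kappa$ is the ratio of the Lipschitz constant to the growth modulus. The method needs these two constants, but not the minimum value. It covers isolated minimizers, and sets of minimizers along which semismoothness is uniform. Theorem 3.1 gives an estimate of the same form as for a regular Newton step, with constants polynomial in $n$ and $\kappa$. Theorem 3.2 deduces superlinear convergence. In the strongly semismooth case, accuracy $\epsilon$ costs $O(\kappa\ln n\,\ln\ln(1/\epsilon))$ evaluations as $\epsilon\to0$. These bounds count evaluations, and each evaluation is followed by two eigenvalue decompositions.

A step satisfying such an estimate must be exact on functions that are homogeneous of degree two about their minimizer, as Newton's step is exact on quadratics. Theorem 3.3 shows that, for $\kappa$ above an absolute constant and $n\ge\kappa^2$, no randomized method achieves this with fewer than order $\kappa\ln n$ evaluations. Deterministic methods need $n-1$, even for bounded $\kappa$. These lower bounds concern the cost of one such step, not the asymptotic rate on a fixed function.

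The upper bound starts from Euler's identity, which was used in [7] to treat $\psi_{\rm FB}$ at the origin. Combined with an integration by parts of Stein's type [21], it shows that the Hessian at a random nearby point is large on average in the directions being sampled. Matrix exponential weights [1,3] then direct the samples toward directions in which no curvature has yet been seen. Sampling derivatives at nearby points is familiar from gradient sampling [5]. The lower bounds use the oracle model of [18] and superposed oscillations of the kind found in convex integration [17].

## 2. Preliminaries

Norms are Euclidean or operator norms, and $\mathbb B(x,r)$ is a closed ball. For a locally Lipschitz map $\Gamma$, let $\partial\Gamma$ be Clarke's generalized Jacobian [9]. The map is *semismooth* at $s$ if it is directionally differentiable there and
$$\sup_{V\in\partial\Gamma(z)}\|\Gamma(z)-\Gamma(s)-V(z-s)\|=o(\|z-s\|).$$
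It is *strongly semismooth* if the right side can be replaced by $O(\|z-s\|^2)$. Continuous selections of finitely many smooth maps are strongly semismooth, and the property is preserved by sums, products and compositions [12, Section 7.4].

Throughout, $f:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient, and $\partial^2f:=\partial(\nabla f)$, a set of symmetric matrices. An *evaluation* at $z$ returns $f(z)$, $\nabla f(z)$ and a measurable selection $H(z)\in\partial^2f(z)$ that equals $\nabla^2f(z)$ whenever the latter exists.

**Assumption A.** There are an open ball $U$, numbers $f^*$ and $0<\mu\le L$, and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$, such that $S:=\{s:f(s)\le f^*\}$ meets $U$ and

- (A1) $\nabla f$ is $L$-Lipschitz on $U$;
- (A2) $f(z)-f^*\ge\frac\mu2\operatorname{dist}(z,S)^2$ for $z\in U$;
- (A3) $\|\nabla f(z)-H(z-s)\|\le\omega(\|z-s\|)\|z-s\|$ for $z\in U$, $s\in S\cap U$ and $H\in\partial^2f(z)$.

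We write $\kappa:=L/\mu$. The points of $S\cap U$ are local minimizers. Near an isolated minimizer, (A3) follows from semismoothness at that point, and strong semismoothness gives $\omega(t)=\gamma t$ for some $\gamma$. For nonisolated minimizers we have the following.

**Property 2.1.** *Suppose that (A1) and (A2) hold and that $\nabla f$ is strongly semismooth at each point of $S\cap U$. Then every point of a dense, relatively open subset of $S\cap U$ is the center of a ball on which Assumption A holds with the same $\mu,L$ and with $\omega(t)=\gamma t$ for some $\gamma$.*

**Proof.** Let $S_k$ consist of the $s\in S\cap U$ such that $\|\nabla f(z)-H(z-s)\|\le k\|z-s\|^2$ whenever $\|z-s\|<1/k$ and $H\in\partial^2f(z)$. These sets are relatively closed and cover the locally compact space $S\cap U$. By Baire's theorem, their relative interiors have a dense union. □

The next property is the homogeneity argument from the proof of [7, Theorem 3.1].

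**Property 2.2.** *Let $\Gamma$ be positively homogeneous of degree one and locally Lipschitz off the origin. Then $\Gamma$ is globally Lipschitz, and $Vy=\Gamma(y)$ for all $y$ and $V\in\partial\Gamma(y)$. In particular, $\Gamma$ is strongly semismooth at the origin.*

**Proof.** The derivative is bounded near the unit sphere and constant along rays, which gives the Lipschitz bound. Euler's identity holds at points of differentiability and passes to limits and convex combinations. □

Under Assumption A, Euler's identity for $f$ holds approximately.

**Property 2.3.** *For $z\in U$ and $s\in S\cap U$,*
$$\big|\langle\nabla f(z),z-s\rangle-2(f(z)-f^*)\big|\le\tfrac12\omega(\|z-s\|)\|z-s\|^2. \tag{3}$$
*If $s$ is a point of $S$ nearest to $z$ and $\omega(\|z-s\|)\le\mu$, then*
$$\tfrac\mu2\operatorname{dist}(z,S)\le\|\nabla f(z)\|\le L\operatorname{dist}(z,S). \tag{4}$$

**Proof.** Put $u=z-s$ and $\varphi(t)=\nabla f(s+tu)$. For almost every $t$ we have $\varphi'(t)\in\partial^2f(s+tu)u$, so $\|\varphi(t)-t\varphi'(t)\|\le t\,\omega(\|u\|)\|u\|$. Moreover,
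$$\int_0^1\langle\varphi(t)-t\varphi'(t),u\rangle\,dt=2(f(z)-f^*)-\langle\nabla f(z),u\rangle .$$
This proves (3). Then (4) follows from (A1) and (A2). □

For symmetric $H$, the matrices $|H|$ and $\operatorname{sgn}H$ are obtained by applying the scalar functions to the eigenvalues. Thus $(\operatorname{sgn}H)H=|H|$, $\ |H|\succeq H$ and $\||H|v\|=\|Hv\|$. We also use two classical results.

- The Golden–Thompson inequality [4]: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$.
- John's theorem [14]: every compact convex set $\mathcal C=-\mathcal C\subset\mathbb R^n$ satisfies $\mathcal E\subset\mathcal C\subset\sqrt n\,\mathcal E$ for some centered, possibly degenerate, ellipsoid $\mathcal E$.

## 3. Main results

We first describe and analyze the step. We then prove the lower bounds, and finally return to the SOCCP.

**Algorithm 3.1** (sampled Newton step). The input is $x$ with $\nabla f(x)\ne0$, the numbers $\mu,L$, and an integer $N$. Put $R=16\kappa\|\nabla f(x)\|/\mu$, $B_0=0$ and $b_0=0$. For $j=1,\dots,N$:

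1. Write $B_{j-1}=\sum_i\beta_iv_iv_i^{\rm T}$ with orthonormal $v_i$. Draw $\xi$ uniformly from $[-1,1]^n$, independently of the past, and put
$$z_j=x+R\sum_ie^{-\beta_i/(2L)}\xi_iv_i .$$
2. Evaluate at $z_j$. With $H_j=H(z_j)$, put
$$B_j=B_{j-1}+|H_j|,\qquad b_j=b_{j-1}+(\operatorname{sgn}H_j)\big[\nabla f(z_j)+H_j(x-z_j)\big].$$

Return $x^+=x-B_N^\sharp b_N$, where $B_N^\sharp$ inverts $B_N$ on the eigenspaces with eigenvalues at least $L$ and vanishes on the others.

For the analysis, let Assumption A hold. Put
$$\Delta:=\operatorname{dist}(x,S)>0,\qquad\bar\omega:=\omega(64\kappa^2\sqrt n\,\Delta),$$
and suppose that
$$\mathbb B(x,65\kappa^2\sqrt n\,\Delta)\subset U,\qquad N\ge\kappa,\qquad5000\,n^{3/2}N\bar\omega\le L. \tag{5}$$
For fixed $N\ge\kappa$, this holds at all $x$ close enough to a given point of $S\cap U$. It implies $n^{3/2}\bar\omega\le\mu/5000$.

Let $s$ be a point of $S$ nearest to $x$, and set $r:=2\|\nabla f(x)\|/\mu$ and $\rho:=2\sqrt nR$. By (4) and (5),
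$$\Delta\le r\le2\kappa\Delta,\qquad R=8\kappa r,\qquad\mathbb B(s,2\rho)\subset U,\qquad\omega(2\rho)\le\bar\omega .$$
Since $\|z_j-x\|\le\rho/2$, all sample points lie in $\mathbb B(s,\rho)$. Define the seminorm
$$\nu(u):=\sup\{\|Hu\|:H\in\partial^2f(z),\ z\in\mathbb B(s,\rho)\}.$$
The first lemma provides an approximate tangent space of $S$. At an isolated minimizer this space is $\{0\}$.

**Lemma 3.1.** *Under (5) there is a subspace $\mathcal V$ such that, with $P$ the orthogonal projector onto $\mathcal V^\perp$,*

(a) $\operatorname{dist}(s+u,S)\le\frac2\mu(\nu(u)+\bar\omega\rho)$ *for* $\|u\|\le\rho$;

(b) $\nu(u)\le L\|Pu\|+12\sqrt n\,\bar\omega\|u\|$ *for all* $u$;

(c) $\langle\nabla f(x+u),u\rangle\ge\frac{3\mu}4\|Pu\|^2-\frac\mu{64}R^2-100n^{3/2}\bar\omega R^2$ *for* $\|u\|\le\rho/2$.

**Proof.** (a) By (A3), $\|\nabla f(s+u)\|\le\nu(u)+\bar\omega\rho$. Now apply (4).

(b) Let $\mathcal C$ be the convex hull of the vectors $\pm(s'-s)$ with $s'\in S\cap\mathbb B(s,\rho)$. Applying (A3) at $s$ and at $s'$ gives $\nu(s'-s)\le3\bar\omega\rho$. Hence $\nu\le3\bar\omega\rho$ on $\mathcal C$.

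Let $\mathcal E$ be the ellipsoid of John's theorem, with semiaxes $a_i\ge0$ along an orthonormal basis $p_i$. Let $\mathcal V$ be spanned by those $p_i$ for which $a_i\ge\rho/(4\sqrt n)$. The ball of this radius in $\mathcal V$ lies in $\mathcal C$, so $\nu(v)\le12\sqrt n\,\bar\omega\|v\|$ on $\mathcal V$. Together with $\nu(Pu)\le L\|Pu\|$, this proves (b).

(c) If $\|u\|\le\rho/2$, a point $s'\in S$ nearest to $s+u$ lies in $\mathbb B(s,\rho)$, so $s'-s\in\mathcal C$.

Consider an axis with $a_i<\rho/(4\sqrt n)$. Then $|\langle w,p_i\rangle|<\rho/4$ on $\mathcal C$, and hence $\operatorname{dist}(s+\rho p_i/2,S)\ge\rho/4$. Part (a) gives $\nu(p_i)\ge\mu/4-2\bar\omega\ge\mu/8$. Since $a_ip_i\in\mathcal C$, it follows that $a_i\le24\bar\omega\rho/\mu$.

Thus $\|Pw\|\le24\sqrt n\,\bar\omega\rho/\mu$ on $\mathcal C$, and for $\|u\|\le\rho/2$,
$$\operatorname{dist}(s+u,S)\ge\|Pu\|-24\sqrt n\,\bar\omega\rho/\mu .$$
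By (3) and (A2),
$$\langle\nabla f(s+u),u\rangle\ge\mu\|Pu\|^2-24\sqrt n\,\bar\omega\rho^2-\tfrac18\bar\omega\rho^2 .$$
By the mean value theorem [9, Proposition 2.6.5], $\nabla f(x+u)-\nabla f(s+u)=\bar H(x-s)$, where $\bar H$ is a convex combination of generalized Hessians in $\mathbb B(s,\rho)$. Since $\bar H$ is symmetric and $r\le\rho/16$, part (b) gives
$$|\langle\bar H(x-s),u\rangle|\le r\nu(u)\le\tfrac\mu4\|Pu\|^2+\frac{L^2r^2}\mu+\tfrac38\sqrt n\,\bar\omega\rho^2 .$$
Combine the last two displays, using $L^2r^2/\mu=\mu R^2/64$ and $\rho^2=4nR^2$. □

**Lemma 3.2.** *Let $W=e^{-B_{j-1}/L}$, and let $\mathbb E_j$ denote expectation given the first $j-1$ samples. Under (5),*
$$\mathbb E_j\operatorname{tr}(W|H_j|)\ge\frac\mu2\operatorname{tr}(PW)-\frac\mu{32}-\frac\mu{25}.$$

**Proof.** Put $\sigma_i=e^{-\beta_i/(2L)}$ and $u=z_j-x$. The function $\varphi_i(\xi)=\langle\nabla f(x+u),v_i\rangle$ is Lipschitz on the cube, and $\partial\varphi_i/\partial\xi_i=R\sigma_i\langle v_i,H_jv_i\rangle$ almost everywhere. Integration by parts in $\xi_i$ gives
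$$\mathbb E_j\big[(1-\xi_i^2)\,\partial\varphi_i/\partial\xi_i\big]=2\,\mathbb E_j[\xi_i\varphi_i].$$
Multiply by $R\sigma_i$ and sum over $i$. Since $(1-\xi_i^2)\langle v_i,H_jv_i\rangle\le\langle v_i,|H_j|v_i\rangle$, we obtain
$$R^2\,\mathbb E_j\operatorname{tr}(W|H_j|)\ge2\,\mathbb E_j\langle\nabla f(x+u),u\rangle .$$
Now use Lemma 3.1(c), the identity $\mathbb E_j\|Pu\|^2=\frac13R^2\operatorname{tr}(PW)$, and $200n^{3/2}\bar\omega\le\mu/25$. □

**Theorem 3.1.** *Let Assumption A and (5) hold, let $0<\delta<1$, and let $N\ge8\kappa\ln(4n/\delta)$. Then $\|x^+-x\|\le R$, and with probability at least $1-\delta$,*
$$\operatorname{dist}(x^+,S)\le\frac{192\,\kappa\sqrt n\,N}{\mu}\;\omega\big(64\kappa^2\sqrt n\,\Delta\big)\,\Delta . \tag{6}$$

**Proof.** (i) We first locate the eigenvalues of $B_N$. Let $d=\dim\mathcal V$ and $\theta=12n^{3/2}N\bar\omega/L\le1/400$. By Lemma 3.1(b),
$$\|B_jv\|\le(\theta L/n)\|v\|\qquad(v\in\mathcal V,\ j\le N). \tag{7}$$
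So the $d$ smallest eigenvalues of $B_j$ are at most $\theta L/n$, and they contribute at least $d-\theta$ to $\operatorname{tr}e^{-B_j/L}$. With eigenvalues in increasing order, it follows that
$$\Phi_j:=\operatorname{tr}e^{-B_j/L}-d+\theta\ \ge\ \sum_{i>d}e^{-\lambda_i(B_j)/L}\ \ge\ 0. \tag{8}$$

We have $0\preceq|H_j|\preceq LI$, and $e^{-t}\le1-t/2$ on $[0,1]$. The Golden–Thompson inequality therefore gives
$$\Phi_j\le\Phi_{j-1}-\frac1{2L}\operatorname{tr}(W|H_j|)\le\Phi_{j-1}.$$
Since $W\preceq I$, we also have $\operatorname{tr}(PW)\ge\Phi_{j-1}-\theta$. Note that $\theta/2+1/32+1/25<1/12$. Hence, whenever $\Phi_{j-1}\ge1/3$, Lemma 3.2 yields $\mathbb E_j\operatorname{tr}(W|H_j|)\ge\mu\Phi_{j-1}/4$. Consequently
$$\mathbb E\big[\Phi_j\mathbf 1_{\{\Phi_j\ge1/3\}}\big]\le\Big(1-\frac1{8\kappa}\Big)\mathbb E\big[\Phi_{j-1}\mathbf 1_{\{\Phi_{j-1}\ge1/3\}}\big].$$
As $\Phi_0\le4n/3$, the probability that $\Phi_N\ge1/3$ is at most $4ne^{-N/(8\kappa)}\le\delta$. If $\Phi_N<1/3$, then (7) and (8) show that exactly $n-d$ eigenvalues of $B_N$ are at least $L$.

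(ii) We now estimate the step. By (A3), $b_N=B_N(x-s)+e$ with $\|e\|\le N\bar\omega\rho$. The matrix $\Pi=B_N^\sharp B_N$ is an orthogonal projector, and
$$x^+=s+u-B_N^\sharp e,\qquad u:=(I-\Pi)(x-s),\qquad\|B_N^\sharp e\|\le N\bar\omega\rho/L .$$
In particular, $\|x^+-x\|\le r+N\bar\omega\rho/L\le R$ for every outcome.

Suppose that $\Phi_N<1/3$. Then $\ker\Pi$ and $\mathcal V$ have equal dimension. Both $\|P(I-\Pi)\|$ and $\|\Pi(I-P)\|$ therefore equal the sine of their largest principal angle (or zero, if $d=0$). By (7) and $\|\Pi v\|\le\|B_Nv\|/L$, this number is at most $\theta/n$. Lemma 3.1(b) gives
$$\nu(u)\le(L\theta/n+12\sqrt n\,\bar\omega)r\le24\sqrt nN\bar\omega r .$$
By Lemma 3.1(a) and $\rho=16\kappa\sqrt n\,r$,
$$\operatorname{dist}(x^+,S)\le(48N+32\kappa+16N)\sqrt n\,\bar\omega r/\mu .$$
Since $\kappa\le N$ and $r\le2\kappa\Delta$, this proves (6). □

To iterate the step we add a standard safeguard.

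**Algorithm 3.2.** Fix $\delta\in(0,1)$ and $N=\lceil8\kappa\ln(4n/\delta)\rceil$. If $\nabla f(x^k)=0$, put $x^{k+1}=x^k$. Otherwise:

1. Let $y^k=x^k-t\nabla f(x^k)$, where $t$ is the first of $1/L,1/(2L),1/(4L),\dots$ for which $f(y^k)\le f(x^k)-\frac t2\|\nabla f(x^k)\|^2$.
2. Apply Algorithm 3.1 at $x^k$. Put $x^{k+1}=x^+$ if $\|x^+-x^k\|\le R$ and $f(x^+)\le f(y^k)$, and put $x^{k+1}=y^k$ otherwise.

**Theorem 3.2.** *Every accumulation point of Algorithm 3.2 is stationary. Let Assumption A hold with the given $\mu,L$. If the iterates accumulate at a point of $S\cap U$, or start close enough to one, they converge to some $x^\infty\in S$. Almost surely on this event:*

(a) $\|x^k-x^\infty\|^{1/k}\to0$;

(b) *if $\omega(t)=\gamma t$, then for each $1<q<2^{1-\delta}$ we have $\|x^k-x^\infty\|\le\exp(-q^k)$ for all large $k$.*

*In case (b) with $\delta=1/2$, accuracy $\epsilon$ is reached after $O(\kappa\ln n\,\ln\ln(1/\epsilon))$ evaluations as $\epsilon\to0$, with an absolute implied constant.*

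**Proof.** The values $f(x^k)$ are nonincreasing, and near a nonstationary point the gradient step lowers $f$ by a fixed amount. This proves the first assertion.

Let $\bar x\in S\cap U$, and let $C$ denote constants independent of $k$. For $x^k$ near $\bar x$, the step length $1/L$ is accepted, and $e_k:=(f(x^k)-f^*)^{1/2}$ satisfies
$$\tfrac\mu2\operatorname{dist}(x^k,S)^2\le e_k^2\le\tfrac L2\operatorname{dist}(x^k,S)^2 .$$
By (4),
$$e_{k+1}^2\le\Big(1-\frac1{4\kappa^2}\Big)e_k^2,\qquad\|x^{k+1}-x^k\|\le Ce_k .$$
Summing the geometric series shows that an iterate close enough to $\bar x$ keeps all later iterates near $\bar x$. They converge to some $x^\infty\in S$, with $\|x^k-x^\infty\|\le Ce_k$.

Call an iteration a failure if (5) holds at $x^k\notin S$ but (6) does not. Each iteration fails with conditional probability at most $\delta$. By the strong law for bounded martingale differences, the failures almost surely have upper density at most $\delta$. At every other sufficiently late iteration,
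$$e_{k+1}\le C\omega(Ce_k)e_k .$$
Since $e_k$ decreases to zero, (a) follows. In case (b), each such iteration gives $Ce_{k+1}\le(Ce_k)^2$ for a suitable $C$, which proves the remaining assertions. □

We turn to lower bounds. Let $\mathcal H(n,\kappa)$ consist of the functions $f(x)=h(x-x^*)$ such that

- $\|x^*\|\le1$;
- $h$ is positively homogeneous of degree two and $h(y)\ge\|y\|^2/4$;
- $\nabla h$ is strongly semismooth and $(\kappa/2)$-Lipschitz.

By Property 2.2, Assumption A holds on every ball containing $x^*$, with $\mu=1/2$, $L=\kappa/2$ and $\omega\equiv0$. Any step satisfying an estimate of the form (6), whatever its constants, must therefore return $x^*$ exactly. Algorithm 3.1 does so from any starting point, with probability at least $1/2$, using $\lceil8\kappa\ln(8n)\rceil+1$ evaluations.

A *method with $N$ evaluations* chooses its query points and its output as Borel functions of the earlier answers and, if it is randomized, of an independent seed. We may assume that it queries exactly $N$ distinct points. To bound $N$ from below, we define an artificial oracle that returns Hessians of low rank, and then show that functions in $\mathcal H(n,\kappa)$ can imitate it.

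Fix $0<\eta\le1/2$. The *cap* with unit center $u'$ and radius $\sigma\le1/2$ is the set of unit vectors $u$ with $\|u-u'\|\le\sigma$. Its *core* is the part where $\|u-u'\|<(1-\eta)\sigma$.

**Lemma 3.3.** *Let $h$ be positively homogeneous of degree two with Lipschitz gradient. Let $A$ be symmetric, with $Au'=\nabla h(u')$ and $\|A-\nabla^2h\|\le\alpha$ almost everywhere on the cone over the cap. Then $h$ can be modified within this cone, preserving homogeneity, so that it equals $\frac12\langle y,Ay\rangle$ over the core. The values change by at most $\frac12\alpha\sigma^2\|y\|^2$ and the Hessian by at most $c_\eta\alpha$, where $c_\eta$ depends only on $\eta$. Strong semismoothness of the gradient is preserved.*

**Proof.** The function $D(y)=\frac12\langle y,Ay\rangle-h(y)$ has zero gradient at $u'$, and $D(u')=0$ by Euler's identity. The cone over the cap is convex, so $|D|\le\alpha\sigma^2/2$ and $\|\nabla D\|\le\alpha\sigma$ on the cap.

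Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1-\eta]$ and $0$ on $[1,\infty)$. Add to $h$ the function
$$\chi\big(\|y/\|y\|-u'\|/\sigma\big)D(y).$$
On the unit sphere, the first factor has gradient $O(\sigma^{-1})$ and Hessian $O(\sigma^{-2})$, with constants depending only on $\eta$. The product rule and Property 2.2 finish the proof. □

**Lemma 3.4.** *Let the random vector $m$ have a continuous density $\pi$ with compact support in an open ball $O$. Suppose that $y_j=\Psi_j(y_1,\dots,y_{j-1};m)$ for $j=1,\dots,N$, where $\Psi_j$ is Borel, and is $C^1$ in $m$. For fixed $y=(y_1,\dots,y_N)$, let $\Psi^y$ be the map $m\mapsto(\Psi_j(y_1,\dots,y_{j-1};m))_j$.*

(a) *On the set of $y$ for which $\Psi^y$ is a submersion on $O$, the law of $y$ has density $\mathcal D(\Psi^y,y)$. Here*
$$\mathcal D(\Psi,y):=\int_{\{\Psi=y\}}\frac{\pi}{\det(\Psi'\Psi'^{\rm T})^{1/2}},$$
*the integral being taken with respect to surface measure.*

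(b) *If $\Psi$ is affine and surjective and $\tilde\Psi\to\Psi$ in $C^1(O)$, then $\mathcal D(\tilde\Psi,y)\to\mathcal D(\Psi,y)$ for every $y$.*

**Proof.** (a) Apply the coarea formula [13, Section 3.2] to $\Psi_1$. On each level set $y_1$ is fixed, so we may apply it again to the restriction of $\Psi_2(y_1;\cdot)$, and so on. The product of the successive Jacobian factors is the square root of the Gram determinant of $\Psi^y$.

(b) Complete $\Psi$ to an affine isomorphism $(\Psi,\Lambda)$. Then $(\tilde\Psi,\Lambda)$ is eventually a diffeomorphism of $O$ onto its image, and converges to $(\Psi,\Lambda)$ in $C^1$. Change variables and integrate out the second component. □

For vectors $u,g$ with $\langle g,u\rangle>0$, a set $\Omega\subset\{1,\dots,n\}$, and a symmetric matrix $C$ supported on $\Omega\times\Omega$, define
$$A(u,g,C):=\frac{gg^{\rm T}}{\langle g,u\rangle}+J^{\rm T}CJ,\qquad J:=I-\frac{ug^{\rm T}}{\langle g,u\rangle}. \tag{9}$$
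This matrix maps $u$ to $g$. It is unchanged when $u$ and $g$ are multiplied by the same positive number. It depends on $u$ only through $\langle g,u\rangle$ and the coordinates $u_i$, $i\in\Omega$.

The artificial oracle uses a parameter $K\ge2$ and the following independent random objects.

- The point $x^*$ is uniform in the unit ball.
- The pair $m=(p,Q)$ consists of a scalar polynomial and a symmetric matrix polynomial on $\mathbb R^n$, both of degree at most $2N$. Their coefficients have a continuous density with compact support in a small ball $O$ about zero.
- The index sets $\Omega_1,\dots,\Omega_N$ have a law to be specified.

Put
$$h_0(y):=\|y\|^2\big(\tfrac12+p(y/\|y\|)\big),\qquad\Psi_{u,\Omega}(m):=\big(\nabla h_0(u),\,[KI+Q(u)]_\Omega\big),$$
where $[\cdot]_\Omega$ sets the entries outside $\Omega\times\Omega$ to zero. We take $O$ so small that $\langle\nabla h_0(u),u\rangle\ge1/2$ for unit $u$. For distinct unit vectors $u_1,\dots,u_N$, the affine map $(\Psi_{u_j,\Omega_j})_j$ is surjective. Indeed, values and gradients of a polynomial of degree $2N$ can be prescribed at $N$ points.

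At the $j$th query $z_j$, let $u_j=(z_j-x^*)/\|z_j-x^*\|$ and $(g_j,C_j)=\Psi_{u_j,\Omega_j}(m)$. The oracle returns the value, gradient and Hessian at $z_j$ of
$$x\mapsto\tfrac12\big\langle x-x^*,\,A(u_j,g_j,C_j)(x-x^*)\big\rangle. \tag{10}$$
We call a run *regular* if all $z_j\ne x^*$ and the $u_j$ are distinct.

**Lemma 3.5.** *Almost surely on the event $|\Omega_1\cup\dots\cup\Omega_N|+N\le n-2$, a run against the artificial oracle is regular and its output differs from $x^*$.*

**Proof.** Condition on the seed, on the sets $\Omega_j$, and on the coordinates of $x^*$ in their union. Put $G_j=\|z_j-x^*\|g_j$. By the remarks after (9), the $j$th answer is then determined by the triple
$$\big(G_j,\ C_j,\ \langle G_j,z_j-x^*\rangle\big).$$
We claim that, given the first $j$ triples, $x^*$ has a density on an affine subspace $\mathcal A_j$ of dimension at least $n-|\bigcup_l\Omega_l|-j$. This holds for $j=0$.

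Assume it for $j-1$, and condition on the first $j-1$ triples. Then $z_j$ is fixed. Since $\dim\mathcal A_{j-1}\ge2$, the point $x^*$ almost surely avoids $z_j$ and the lines joining $z_j$ to earlier queries. So $u_j$ is defined and is new.

If we also condition on $x^*$, then $(G_j,C_j)$ has a density, by Lemma 3.4(a) and the surjectivity noted above. Hence $(x^*,G_j,C_j)$ has a joint density. It follows that, given $(G_j,C_j)$, the point $x^*$ still has a density on $\mathcal A_{j-1}$. The last entry of the triple is now an affine function of $x^*$. Conditioning on it leaves a density on an affine subspace of codimension at most one in $\mathcal A_{j-1}$. This proves the claim.

The output is determined by the $N$ triples, while the conditional law of $x^*$ has no atoms. □

**Theorem 3.3.** *There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.*

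(a) *Every deterministic method with fewer than $n-1$ evaluations fails to return the minimizer of some $f\in\mathcal H(n,\kappa)$.*

(b) *Let $n\ge\kappa^2$. For every randomized method with at most $\frac1{24}\kappa\ln n$ evaluations, there is an $f\in\mathcal H(n,\kappa)$ whose minimizer it returns with probability at most $1/4$.*

**Proof.** Take $\kappa_0=\max\{18,\,4+4c_{1/2}\}$. We may assume $N\ge1$.

(a) Let all $\Omega_j$ be empty. Take $O$ so small that $h_0\ge\|y\|^2/3$, $\|\nabla^2h_0\|\le2$ and $\|A(u,\nabla h_0(u),0)-\nabla^2h_0(v)\|\le2$ for all unit $u,v$. By Lemma 3.5, some $(x^*,m)$ produces a regular run with a wrong output.

Apply Lemma 3.3 to $h_0$, with $\eta=1/2$ and the matrices $A(u_j,g_j,0)$, on small disjoint caps about the $u_j$. The resulting $h$ satisfies $h\ge\|y\|^2/4$ and $\|\nabla^2h\|\le2+2c_{1/2}$. Thus $h(\cdot-x^*)\in\mathcal H(n,\kappa)$, and this function gives the method exactly the answers (10).

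(b) We divide the proof into four steps.

(i) *The artificial oracle.* Let $K=\lfloor\kappa/2\rfloor-2\ge\kappa/3$. Let each index belong to each $\Omega_j$ independently with probability $1/K$. The number of indices outside $\bigcup_j\Omega_j$ is binomial with mean
$$n(1-1/K)^N\ge ne^{-2N/K}\ge n^{3/4}.$$
Since $n\ge\kappa^2\ge324$, we have $N+2\le n^{3/4}/2$ and $4n^{-3/4}<0.1$. By Chebyshev's inequality and Lemma 3.5, the run is regular and has a wrong output with probability at least $0.9$.

(ii) *A random function in $\mathcal H(n,\kappa)$.* Cut each interval $[l,l+1]$, $l\in\mathbb Z$, into $2K$ equal slots. Group the slots into $K$ pairs symmetric about the midpoint. For each $l$ and each $i=1,\dots,n$, choose one pair uniformly and independently.

Define $w_i$ by $w_i(0)=w_i'(0)=0$, with $w_i''=K-1$ on its chosen slots and $w_i''=-1$ elsewhere. On each unit interval $w_i''$ is symmetric and has mean zero. Hence $w_i$ and $w_i'$ vanish at the integers and are bounded.

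Let $a$ be uniform on the unit sphere and $\tau$ uniform in $[0,1]$. For small $\varepsilon>0$ put
$$t_i(u)=\frac{u_i}\varepsilon+\frac{\langle a,u\rangle}{\sqrt\varepsilon}+\tau,\qquad h_1(y)=h_0(y)+\varepsilon^2\|y\|^2\sum_iw_i\big(t_i(y/\|y\|)\big).$$
Let $\Omega(u)$ be the set of $i$ for which $t_i(u)$ lies in a slot chosen for $w_i$, and let $J_0=I-uu^{\rm T}$. At unit vectors $u$ we have $\nabla h_1(u)=\nabla h_0(u)+O(\varepsilon)$. If no $t_i(u)$ is an endpoint of a slot, then
$$\begin{aligned}\nabla^2h_1(u)&=\nabla^2h_0(u)+J_0\operatorname{diag}\big(w_i''(t_i(u))\big)J_0+O(\sqrt\varepsilon)\\&=A\big(u,u,[KI]_{\Omega(u)}\big)+O(\|m\|+\sqrt\varepsilon).\end{aligned} \tag{11}$$
The implied constants depend only on $n,K,N$, and the leading matrix in the last line has norm at most $K$.

Fix $\eta$ with $(1-\eta)^{n-1}>1-1/(20N)$. By Vitali's covering theorem, for small $\varepsilon$ there are finitely many disjoint caps of radius at most $\varepsilon^2$ whose cores cover a fraction at least $1-1/(10N)$ of the sphere. Rotate this family by a uniformly random rotation. We call $(w_1,\dots,w_n)$, $a$, $\tau$ and the rotation the *fine data*. They are independent of each other and of $(x^*,m)$.

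Discard each cap on which some $t_i$ meets an endpoint of a slot. On a remaining cap, with center $u'$, the set $\Omega=\Omega(u)$ is constant. Apply Lemma 3.3 to $h_1$ on this cap with
$$A'=A(u',g',C'),\qquad g'=\nabla h_1(u'),\qquad C'=[KI+Q(u')]_\Omega .$$
By (11) we may take $\alpha=O(\|m\|+\sqrt\varepsilon)$.

Now fix $O$ sufficiently small, independently of $\varepsilon$. For all small $\varepsilon$, the resulting function $h$ satisfies $h\ge\|y\|^2/4$ and $\|\nabla^2h\|\le K+2\le\kappa/2$ almost everywhere. Off the origin, $\nabla h_1$ is piecewise smooth and hence strongly semismooth. By Property 2.2 and Lemma 3.3,
$$f_\varepsilon:=h(\cdot-x^*)\in\mathcal H(n,\kappa).$$

(iii) *Answers in fixed directions.* Call $u$ *good* if it lies in the core of a remaining cap. This depends only on the fine data. We show that the answer in a good direction has the form (10).

Let $J'$ be the matrix $J$ of (9) for $(u',g')$, and put $g=A'u$. Then
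$$g=\beta g'+c,\qquad c=C'J'u,\qquad\beta=\frac{\langle g',u\rangle-\langle u',c\rangle}{\langle g',u'\rangle}.$$
The vector $c$ is supported on $\Omega$, and $(\beta,c)=(1,0)$ when $u=u'$. The form $\langle y,A'y\rangle$ depends only on $\langle g',y\rangle$ and the coordinates of $y$ in $\Omega$. For $y\perp g$ we may substitute $\langle g',y\rangle=-\langle c,y\rangle/\beta$. This expresses the form on $g^\perp$ as $\langle y,Cy\rangle$, with $C$ supported on $\Omega\times\Omega$. Since $J$ projects onto $g^\perp$ along $u$, we obtain $A'=A(u,g,C)$.

For $u$ near $u'$, the pair $(g,C)$ is a smooth function of $(u,u',g',C')$, and it equals $(g',C')$ at $u=u'$. Write $(g,C)=\Psi_u^\varepsilon(m)$. Then
$$\|\Psi_u^\varepsilon-\Psi_{u,\Omega(u)}\|_{C^1(O)}\to0\qquad(\varepsilon\to0), \tag{12}$$
uniformly in the fine data and in good $u$.

Next fix distinct unit vectors $u_1,\dots,u_N$ and sets $\Omega_1,\dots,\Omega_N$. Let $\varpi$ be the probability of this sequence of sets in step (i). We make three observations.

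- For almost every $a$, $|t_i(u_j)-t_i(u_l)|\to\infty$ whenever $j\ne l$. So the probability that $\Omega(u_j)=\Omega_j$ for all $j$ tends to $\varpi$.
- Independently of this, the rotation places all $u_j$ in cores with probability at least $0.9$.
- Each $t_i$ varies by at most $4\varepsilon$ on a cap, and $\tau$ is uniform. So the probability that a cap containing some $u_j$ is discarded tends to zero.

Therefore
$$\liminf_{\varepsilon\to0}\ \mathbb P\big(u_j\text{ is good and }\Omega(u_j)=\Omega_j\text{ for all }j\big)\ge0.9\,\varpi. \tag{13}$$

(iv) *Adaptive queries.* Fix $x^*$ and the seed. A record $y=(\Omega_j,g_j,C_j)_{j\le N}$ determines the answers (10) successively, and hence all the $u_j$ and the output. Let $\mathcal R$ be the set of records of regular runs with a wrong output. We use counting measure for the $\Omega_j$ and Lebesgue measure for the other entries. By Lemma 3.4(a), the record of the artificial oracle has on $\mathcal R$ the density
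$$\varpi\;\mathcal D\big((\Psi_{u_j,\Omega_j})_j,\,(g_j,C_j)_j\big). \tag{14}$$

Now run the method on $f_\varepsilon$, and apply the same lemma conditionally on the fine data. The probability that all queries are good and the record lies in $\mathcal R$ is at least the integral over $\mathcal R$ of
$$\mathbb E\Big[\mathbf 1_{\{u_j\text{ good},\ \Omega(u_j)=\Omega_j\ \forall j\}}\;\mathcal D\big((\Psi^\varepsilon_{u_j})_j,\,(g_j,C_j)_j\big)\Big]. \tag{15}$$
Here the expectation is over the fine data, and $\mathcal D$ is replaced by zero if the map is not a submersion.

For a fixed record in $\mathcal R$, the directions $u_j$ are fixed and distinct. By (12), (13) and Lemma 3.4(b), the lower limit of (15) is at least $0.9$ times (14). Apply Fatou's lemma over $\mathcal R$, and then over $x^*$ and the seed. By step (i),
$$\liminf_{\varepsilon\to0}\ \mathbb P(\text{the output on }f_\varepsilon\text{ differs from }x^*)\ge0.81 .$$
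The function $f_\varepsilon$ is independent of the seed. Hence, for small $\varepsilon$, some realization of $f_\varepsilon$ defeats the method with probability at least $3/4$. □

Part (a) is sharp to within one evaluation. For $f\in\mathcal H(n,\kappa)$, a query at $z\ne x^*$ gives the linear equation $\langle\nabla f(z),z-x^*\rangle=2f(z)$ for $x^*$, and $z$ itself violates this equation. Querying $n$ times, each time at a solution of the earlier equations, determines $x^*$.

It remains to apply Theorem 3.2 to (2), for which we need strong semismoothness of $\nabla\psi_{\rm FB}$. The argument in [7] rests on its Lemma 3.3, according to which $\psi_{\rm FB}$ is $C^2$ off the origin. That assertion fails for cones of dimension at least two, because $\psi_{\rm FB}(x,0)=2\operatorname{dist}(x,\mathcal K)^2$ is not twice differentiable on the boundary of $\mathcal K$. The main theorem of [7] is nevertheless correct, as the following short argument shows.

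**Lemma 3.6.** *The gradient of $\psi_{\rm FB}$ is globally Lipschitz and strongly semismooth.*

**Proof.** It suffices to treat one cone. The function is smooth where $x^2+y^2\in\operatorname{int}\mathcal K$. Consider any other nonzero point. Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$ with $x_1,y_1\in\mathbb R$, and put $v=x_1x_2+y_1y_2$. The spectral values of $x^2+y^2$ are $\lambda_\pm=\|x\|^2+\|y\|^2\pm2\|v\|$. At the point in question $\lambda_-=0$, so $v\ne0$. Nearby, the maps
$$w=v/\|v\|,\qquad q=(x_2-x_1w,\ y_2-y_1w)$$
are smooth, and $\lambda_-=\|q\|^2$. The root
$$(x^2+y^2)^{1/2}=\tfrac12\sqrt{\lambda_+}\,(1,w)+\tfrac12\sqrt{\lambda_-}\,(1,-w)$$
has squared norm $\|x\|^2+\|y\|^2$. Moreover, $\langle(1,-w),x+y\rangle=-\langle(w,w),q\rangle$. Expanding (2) shows that $\psi_{\rm FB}$ differs by a smooth function from
$$\tfrac12\big\langle(w,w),\,\|q\|q\big\rangle .$$
The derivative of $q\mapsto\|q\|q$ is homogeneous of degree one and smooth off the origin. By Property 2.2, it is Lipschitz and strongly semismooth. Thus $\nabla\psi_{\rm FB}$ is locally Lipschitz and strongly semismooth off the origin. A second application of Property 2.2 completes the proof. □

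**Corollary 3.1.** *Let $F$ and $G$ have locally Lipschitz second derivatives, let $f$ be given by (2), and let $S$ be the solution set of (1). Suppose that, near $\bar\zeta\in S$, the gradient $\nabla f$ is $L$-Lipschitz and the error bound $2f(\zeta)\ge\mu\operatorname{dist}(\zeta,S)^2$ holds, where $0<\mu\le L$.*

*If $\bar\zeta$ is isolated, then Algorithm 3.2 with $\delta=1/2$, started close enough to $\bar\zeta$, converges to it. Almost surely it reaches accuracy $\epsilon$ in $O(\kappa\ln n\,\ln\ln(1/\epsilon))$ evaluations as $\epsilon\to0$.*

*If $\bar\zeta$ is not isolated, convergence to some solution, with the same bound, holds locally around every point of a dense, relatively open subset of the solutions near $\bar\zeta$.*

**Proof.** By Lemma 3.6 and the chain rule, $\nabla f$ is strongly semismooth. Assumption A holds with $f^*=0$ and $\omega(t)=\gamma t$, directly in the first case and by Property 2.1 in the second. Apply Theorem 3.2. □

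Corollary 3.1 assumes no monotonicity, no strict complementarity, and no nonsingularity of a generalized Jacobian or Hessian.
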